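# Minimax Limits for Marginal Likelihood Computation via Generalized Two-Filter Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-filter estimate of the marginal likelihood of a hidden Markov model joins a forward and a backward particle filter at one meeting point. We ask how far it can be improved. We take the worst case over all models obeying a non-asymptotic variance bound in which time $n$ contributes $a_n$ forwards and $b_n$ backwards. Cost is the number $M$ of evaluations of the observation density. The minimax relative mean square error, over all adaptive algorithms, is shown to be asymptotic to $(\sum_n\sqrt{a_n\wedge b_n})^2/M$. This is attained by a non-negative unbiased estimate and can beat the best meeting point by an arbitrary factor. When $a_n,b_n$ exceed an absolute constant and are constant on a bounded number of intervals, we also find the order of the error for every $M$. In that setting one meeting point is optimal, up to constants, at any fixed small accuracy. At accuracy $\varepsilon$ its cost can be reduced by a factor of order $1/\varepsilon$ for some sequences, and never by more.

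## 1 Introduction

A hidden Markov model (HMM) consists of an unobserved Markov chain $(X_n)_{n\ge0}$, started at $x_0$ with transition densities $f_n(x_n|x_{n-1})$, and observations that are independent given the chain. We fix data $y_{1:T}$ and write $g_n(x)$ for the density of $y_n$ given $X_n=x$. The quantity of interest is the marginal likelihood
$$Z=\int\prod_{n=1}^T g_n(x_n)f_n(x_n|x_{n-1})\,dx_{1:T}.$$

Sequential Monte Carlo (SMC) estimates $Z$ without bias [5]. The second moment has an exact expansion [4]. The asymptotic variance has one term per time step, and is smallest when particles are allocated in proportion to the square roots of these terms [14]. Persing and Jasra [17] used the generalized two-filter decomposition [1, 6] to build unbiased estimates from a forward and a backward filter that meet at a time $t$; see [16] for the limit theory of the associated smoothers. One pays the forward terms before $t$ and the backward terms after it. They note that their bound says little about the choice of $t$, and they close by proposing that one filter be used to improve the other. In this note we:

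1. Give two unbiased estimates that use the better direction at each time step. One is signed and has nearly linear cost in the number of particles. The other is non-negative and has quadratic cost.
2. Prove that both are asymptotically minimax, with the exact constant, over the models obeying a non-asymptotic form of the bound in [17]. Only evaluations of $g_n$ are charged.
3. Find the order of the minimax error at every budget, when the terms of that bound exceed an absolute constant and are piecewise constant with boundedly many pieces. A second term appears, which limits the gain over [17].

Several ingredients are borrowed. Combining all connection points of two paths is standard in rendering [18], where negative weights are known to help [12]. Our non-negative estimate is a marginal particle filter [10, 13] with the mixture weights of [18]. Backward pilot samples guide forward resampling in [15]. Lower bounds of order $\varepsilon^{-2}$ for normalizing constants are proved in [8, 11], for an oracle that samples Gibbs distributions. To our knowledge, the variance bounds below are new, as are lower bounds that depend on both directions of time.

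Section 2 contains the estimates and the main results, and Section 3 gives two examples. Section 4 discusses what remains open. The proofs of the theorems are in the appendix.

## 2 SMC and Two-Filter Estimates

### 2.1 SMC Algorithm

A *model* consists of the state spaces, the $f_n$, bounded $g_n$ with $Z>0$, forward and backward proposal densities $q_n$ and $q_n'$, and positive artificial prior densities $\xi_n$. We add a single state $\dagger$ at time $T+1$, with $f_{T+1}=\xi_{T+1}=1$. We require $q_n(x|z)>0$ when $g_n(x)f_n(x|z)>0$, and $q_n'(x|z)>0$ when $g_n(x)f_{n+1}(z|x)>0$. Write $\mu(\varphi)=\int\varphi\,d\mu$.

The forward filter approximates $\alpha_n(dx_n)=p(x_n,y_{1:n})dx_n$.

- Step 1: Set $\hat\alpha_0=\delta_{x_0}$.
- Step 2: For $n=1,\dots,T$, draw $N_n$ independent pairs, with $\zeta^i$ from the law proportional to $\hat\alpha_{n-1}$ and $X^i\sim q_n(\cdot|\zeta^i)$. Set
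$$\hat\alpha_n=\frac{\hat\alpha_{n-1}(1)}{N_n}\sum_i\frac{g_n(X^i)f_n(X^i|\zeta^i)}{q_n(X^i|\zeta^i)}\,\delta_{X^i}.$$

In all our algorithms, once a measure is zero the subsequent ones are zero.

### 2.2 The Generalized Two-Filter Estimate

An independent backward filter approximates $\beta_n(dx_n)=p(y_{n:T}|x_n)dx_n$.

- Step 1: Set $\hat\beta_{T+1}=\delta_\dagger$.
- Step 2: For $n=T,\dots,1$, draw $N'_n$ independent pairs, with $\zeta^i$ from the law proportional to $\xi_{n+1}\hat\beta_{n+1}$ and $X^i\sim q'_n(\cdot|\zeta^i)$. Set
$$\hat\beta_n=\frac{\hat\beta_{n+1}(\xi_{n+1})}{N'_n}\sum_i\frac{g_n(X^i)f_{n+1}(\zeta^i|X^i)}{\xi_{n+1}(\zeta^i)q'_n(X^i|\zeta^i)}\,\delta_{X^i}.$$

The estimate with meeting point $t\in\{0,\dots,T\}$ is
$$\hat Z_t=\iint\hat\alpha_t(dx)f_{t+1}(z|x)\hat\beta_{t+1}(dz).$$
This is the first estimate of [17, Section 2.3]. The second treats one time step by a separate sampler in order to avoid the double sum. Note that $\hat Z_T$ is the standard SMC estimate.

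### 2.3 Two Further Estimates of the Marginal Likelihood

For real numbers $u_1,\dots,u_T$, with $u_0=1$ and $u_{T+1}=0$, the *signed estimate* is
$$\hat Z(u)=\sum_{t=0}^T(u_t-u_{t+1})\hat Z_t .$$
All its terms come from the same two runs. A single meeting point corresponds to $u_n=\mathbf 1\{n\le t\}$.

The *guided estimate* runs the backward filter first. Let
$$\rho'_n(x)=\hat\beta_{n+1}\big(\xi_{n+1}q'_n(x|\cdot)\big)\big/\hat\beta_{n+1}(\xi_{n+1}),$$
with $\rho_n'=\xi_n$ if $\hat\beta_{n+1}=0$. Set $\tilde\alpha_0=\delta_{x_0}$. For $n=1,\dots,t$, let $\rho_n(x)=\tilde\alpha_{n-1}(q_n(x|\cdot))/\tilde\alpha_{n-1}(1)$. Draw $N_n+N''_n$ fresh independent points from the density proportional to $N_n\rho_n+N''_n\rho'_n$, and set
$$\tilde\alpha_n=\sum_i\frac{g_n(X^i)\,\tilde\alpha_{n-1}(f_n(X^i|\cdot))}{N_n\rho_n(X^i)+N''_n\rho'_n(X^i)}\,\delta_{X^i}.$$
The estimate is
$$\tilde Z_t=\iint\tilde\alpha_t(dx)f_{t+1}(z|x)\hat\beta_{t+1}(dz)\ \ge0 .$$

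### 2.4 Unbiasedness and Minimax Error

Fix positive numbers $a_{1:T}$ and $b_{1:T}$. Let $\mathcal M(a,b)$ be the class of models satisfying the following assumption.

**(A1)** For every $t$ and all particle numbers,
$$\mathbb E[(\hat Z_t/Z)^2]\le\prod_{n\le t}\Big(1+\frac{a_n}{N_n}\Big)\prod_{n>t}\Big(1+\frac{b_n}{N'_n}\Big).$$

This is the bound of [17, Remark 2.1], with time-varying constants and in the non-asymptotic form of [4]. If all the densities lie between two positive constants, it holds with $a_n=b_n$ independent of $n$ and $T$ (see Appendix A).

Let $a_n^*$ be the $\chi^2$ divergence of the smoothing law of $(X_{n-1},X_n)$ from the law proportional to $\alpha_{n-1}(dz)q_n(x|z)dx$. Let $b_n^*$ be that of the smoothing law of $(X_{n+1},X_n)$ from the law proportional to $\xi_{n+1}(z)\beta_{n+1}(dz)q'_n(x|z)dx$.

**Theorem 2.1.** *The estimates $\hat Z(u)$ and $\tilde Z_t$ are unbiased. Assume (A1), fix the model and $u$, and let $N$ be the smallest particle number. Then*
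$$\operatorname{Var}\big(\hat Z(u)/Z\big)=\sum_{n=1}^T\Big\{\frac{u_n^2a_n^*}{N_n}+\frac{(1-u_n)^2b_n^*}{N'_n}\Big\}+O(N^{-2}).$$
*If all particle numbers equal $N$, then*
$$\operatorname{Var}\big(\tilde Z_T/Z\big)\le\frac1N\sum_{n=1}^T\Big(a_n^*\wedge b_n^*+\frac12\Big)+O(N^{-2}).$$

With equal particle numbers, the best $u$ gives asymptotic variance $\sum_n a_n^*b_n^*/(a_n^*+b_n^*)$. The guided estimate needs no such tuning.

For the lower bounds, an *algorithm with budget $M$* is given $a$, $b$ and the whole model except the $g_n$. It evaluates $g_n(x)$ at no more than $M$ pairs $(n,x)$, which it may choose adaptively and at random, and returns a number $\check Z$. It may be biased, and all other computation is free. Define
$$R(M)=\inf_{\text{algorithms}}\ \sup_{\mathcal M(a,b)}\mathbb E[(\check Z/Z-1)^2],$$
$$S=\min_t\Big\{\sum_{n\le t}\sqrt{a_n}+\sum_{n>t}\sqrt{b_n}\Big\},\qquad H=\sum_{n=1}^T\sqrt{a_n\wedge b_n}.$$

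**Theorem 2.2.** *For all positive $a_{1:T},b_{1:T}$,*
$$\lim_{M\to\infty}M\,R(M)=H^2 .$$
*With suitable parameters, both the signed and the guided estimate attain this limit. There is a model in $\mathcal M(a,b)$ on which $\hat Z_t$ has relative variance at least $S^2/M$, for every $t$ and every allocation of $M$ particles.*

Our main result describes finite budgets. Suppose that $\{1,\dots,T\}$ is split into consecutive intervals $I_1,\dots,I_r$, called *regimes*, on each of which $a_n$ and $b_n$ are constant. With $n\in I_i$, put
$$A_i=|I_i|^2a_n,\qquad B_i=|I_i|^2b_n,\qquad \bar A_i=1\wedge\frac{A_i}M,\qquad\bar B_i=1\wedge\frac{B_i}M,$$
$$\Psi(M)=\max_i\,(\bar A_i\wedge\bar B_i)+\max_{i<j}\,\bar A_i\bar B_j .$$
An empty maximum is zero.

**Theorem 2.3.** *There are absolute constants $c,C>0$ such that, if there are $r$ regimes and $a_n,b_n\ge56$ for all $n$, then for every $M\ge1$*
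$$c\,\Psi(M)\le R(M)\le C\,r^4\,\Psi(M).$$
*When $\Psi(M)<r^{-4}$, both the signed and the guided estimate attain the upper bound. Moreover,*
$$R(M)\ge c\,r^{-4}\big(1\wedge S^2/M\big)^2.\tag{1}$$

**Remark 2.1.** Fix $r$ in Theorem 2.3 and consider a small relative root mean square error $\varepsilon$. By (A1) and Theorem 2.2, the best single meeting point needs a budget of order $S^2/\varepsilon^2$. By (1), every algorithm needs at least order $S^2/\varepsilon$. This includes schemes that learn the $\xi_n$, as proposed in [17], or a twisting, as in [9], provided they access $g_n$ only by evaluating it. The optimal budget has order
$$\max_i\frac{A_i\wedge B_i}{\varepsilon^2}+\max_{i<j}\ \min\Big\{\frac{A_i}{\varepsilon^2},\frac{B_j}{\varepsilon^2},\frac{\sqrt{A_iB_j}}{\varepsilon}\Big\}.$$
The second term is the price of a regime that is hard forwards coming *before* one that is hard backwards. Both filters then have difficulty reaching the times in between.

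**Remark 2.2.** The signed estimate does not need the full double sums. For $0<t<T$, $\hat Z_t$ is an average of $N_tN'_{t+1}$ terms, each distributed as $\hat Z_t$ with $N_t=N'_{t+1}=1$. Replace it by the average of $P$ terms drawn uniformly, independently for each $t$. This preserves unbiasedness. By (A1), it adds to the relative variance at most
$$\sum_{0<t<T}(u_t-u_{t+1})^2\,\frac{(1+a_t)(1+b_{t+1})}{P}\exp\Big\{\sum_{n<t}\frac{a_n}{N_n}+\sum_{n>t+1}\frac{b_n}{N'_n}\Big\}.$$
The leading terms in Theorems 2.1 and 2.2 are thus retained whenever $P$ grows faster than the particle numbers, however slightly.

**Remark 2.3.** The guided estimate is non-negative and unbiased, so it can be used in pseudo-marginal Markov chain Monte Carlo. It evaluates $f_n$, $q_n$ and $q_n'$ quadratically many times per step.

## 3 Examples

### 3.1 Two Regimes

Let $T$ be even and $\kappa\ge56$. Take $(a_n,b_n)=(\kappa,56)$ for $n\le T/2$ and $(56,\kappa)$ afterwards. The best meeting point needs a budget of order $\kappa T^2/\varepsilon^2$. By Theorem 2.3, the optimal order is
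$$\frac{T^2}{\varepsilon^2}+\frac{\kappa T^2}{\varepsilon}.$$
For $\kappa\ge1/\varepsilon$ this is $S^2/\varepsilon$, so (1) is sharp. An estimate that attains it is
$$\hat Z_0+\hat Z_T-\hat Z_{T/2},$$
in which the worst meeting point acts as a control variate. Indeed, with $N\ge\kappa T$ particles per step, inequality (9) below bounds its relative variance by $O(T/N+\kappa^2T^2/N^2)$.

If $\kappa\le T$, then $P=TN$ pairs suffice in Remark 2.2, so the total work is $O(TN)$. For $\kappa=T$ and $\varepsilon\le1/T$, the work falls from order $T^3/\varepsilon^2$ to order $T^2/\varepsilon^2$.

### 3.2 Stationary Reversible Models

The gain does not require one direction to be better on average. Take a stationary HMM on finite alphabets, with positive transition and observation probabilities and a reversible hidden chain. Define
$$\mathsf A=\sum_x\frac{\mathbb P(X_0=x\mid Y_n,\,n\in\mathbb Z)^2}{\mathbb P(X_0=x\mid Y_n,\,n<0)},$$
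and define $\mathsf B$ in the same way with $n>0$ in the denominator. By reversibility, $\mathsf A$ and $\mathsf B$ have the same law.

Form one model from $d$ independent copies. Use the stationary law for $\xi_n$, $q_1$ and $q_T'$, use the transition kernel for the other proposals, and draw the data from the model. By exponential forgetting [3, Chapter 4], as $n\wedge(T-n)\to\infty$ the bounded pair $(1+a_n^*,1+b_n^*)$ is uniformly approximated by a stationary ergodic sequence. Its law is that of $(\prod_{l\le d}\mathsf A_l,\prod_{l\le d}\mathsf B_l)$, for independent copies $(\mathsf A_l,\mathsf B_l)$. The ergodic theorem and the inequality $ab/(a+b)\le\sqrt{ab}/2$ give, almost surely,
$$\lim_{T\to\infty}\frac1T\min_t\Big\{\sum_{n\le t}a_n^*+\sum_{n>t}b_n^*\Big\}=(\mathbb E\mathsf A)^d-1,\qquad \lim_{T\to\infty}\frac1T\sum_{n}\frac{a_n^*b_n^*}{a_n^*+b_n^*}\le\frac12\big(\mathbb E\sqrt{\mathsf{AB}}\big)^d.$$
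Unless $\mathsf A=\mathsf B$ almost surely, $\mathbb E\sqrt{\mathsf{AB}}<\mathbb E\mathsf A$. The gain in asymptotic variance is then exponential in $d$. It remains so if both methods allocate particles optimally, by the same argument with $\mathbb E(\mathsf{AB})^{1/4}<\mathbb E\mathsf A^{1/2}$.

For instance, let a binary chain flip with probability $1/10$, and let the probability of a wrong observation tend to zero. Then $\mathsf A\to1/f(X_0|X_{-1})$ and $\mathsf B\to1/f(X_0|X_1)$, boundedly and in probability. Hence $\mathbb E\mathsf A\to2$ and $\mathbb E\sqrt{\mathsf{AB}}\to8/5$.

## 4 Discussion

Under (A1), the minimax error at large budgets is obtained by choosing the direction separately at each time. In the setting of Theorem 2.3 with boundedly many regimes, however, no algorithm becomes accurate at a budget of smaller order than the estimate of [17] requires.

These are worst-case statements, and particular models may allow more. The model behind the second term of $\Psi$ does not mix, and we do not know whether that term survives under uniform mixing. We have not determined the correct dependence on $r$, nor optimized the constant 56. It also remains open whether a non-negative unbiased estimate can attain the bounds with nearly linear work.

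## A Proof of the Upper Bounds

We first record the second moment expansion of [4, 14] for two filters. Let $\mu Q_n$ have density $g_n(x)\mu(f_n(x|\cdot))$, and let $\mu Q'_n$ have density $g_n(x)\mu(f_{n+1}(\cdot|x))$. For a measure $\Gamma$ on pairs, let $\Gamma\mathcal C_n$ and $\Gamma\mathcal C'_n$ be the measures on the diagonal $\{(x,x)\}$ with respective densities
$$\int\frac{g_n(x)^2f_n(x|z)^2}{q_n(x|z)}\,\Gamma(dz,dz'),\qquad\int\frac{g_n(x)^2f_{n+1}(z|x)^2\,\xi_{n+1}(z')}{\xi_{n+1}(z)\,q'_n(x|z)}\,\Gamma(dz,dz'),$$
where $0/0=0$. Separating distinct and equal particle indices gives
$$\mathbb E[\hat\alpha_n|\hat\alpha_{n-1}]=\hat\alpha_{n-1}Q_n,\qquad\mathbb E[\hat\alpha_n^{\otimes2}|\hat\alpha_{n-1}]=\hat\alpha_{n-1}^{\otimes2}\big\{(1-N_n^{-1})Q_n^{\otimes2}+N_n^{-1}\mathcal C_n\big\},\tag{2}$$
and similarly backwards. For $0\le n<m\le T+1$, put
$$Q_{n,m}(x_n,x_m)=\int f_m(x_m|x_{m-1})\prod_{n<k<m}g_k(x_k)f_k(x_k|x_{k-1})\,dx_{n+1:m-1},$$
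$$Y_{n,m}=Z^{-1}\iint\hat\alpha_n(dx)Q_{n,m}(x,z)\hat\beta_m(dz).$$

For $\sigma\subseteq\{1,\dots,n\}$, obtain $\Gamma_n^\sigma$ from $\delta_{x_0}^{\otimes2}$ by applying $\mathcal C_k$ at the times $k\in\sigma$ and $Q_k^{\otimes2}$ at the others. Define $\Gamma'^{\,\tau}_m$ backwards in the same way, for $\tau\subseteq\{m,\dots,T\}$. The number
$$v(\sigma,\tau)=Z^{-2}\iint\Gamma_n^\sigma(dx,dx')\,Q_{n,m}(x,z)Q_{n,m}(x',z')\,\Gamma'^{\,\tau}_m(dz,dz')$$
does not depend on the admissible choice of $n<m$. It is the second moment of $\hat Z_t/Z$, for $n\le t<m$, under the *ideal filters* that use one particle at the times in $\sigma\cup\tau$ and integrate exactly at the others. In particular,
$$v(\emptyset,\emptyset)=1,\qquad v(\{n\},\emptyset)=1+a_n^*,\qquad v(\emptyset,\{n\})=1+b_n^*.$$

By (2), $\mathbb E Y_{n,m}^2$ is the mean of $v(\sigma,\tau)$ when each $k\le n$ is put in $\sigma$ with probability $1/N_k$ and each $m\le k\le T$ is put in $\tau$ with probability $1/N'_k$, independently. Hence (A1) is equivalent to
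$$v(\sigma,\tau)\le\prod_{k\in\sigma}(1+a_k)\prod_{k\in\tau}(1+b_k)\quad\text{whenever $\sigma$ lies before $\tau$}.\tag{3}$$
For sufficiency, average (3). For necessity, take one particle on $\sigma\cup\tau$ and let the other particle numbers tend to infinity.

If all densities lie between two positive constants, then $Q_{n,m}$ varies by a bounded factor in each argument. Each one-particle step of the ideal filters then multiplies $Y_{n,m}$ by at most a constant, and each exact step leaves it unchanged. This gives (3) with constant $a_n=b_n$, as claimed in Section 2.4.

Write $N_\sigma=\prod_{k\in\sigma}N_k$, and similarly $N'_\tau$. With $\max\emptyset=0$ and $\min\emptyset=T+1$, define
$$w_{n,m}=\sum_{\max\sigma=n,\ \min\tau=m}\frac{v(\sigma,\tau)}{N_\sigma N'_\tau}.$$
Let $e_n=(1+a_n)/N_n$, $e'_n=(1+b_n)/N'_n$ and $e''_n=(1+b_n)/N''_n$. Under (A1),
$$\frac{v(\sigma,\tau)}{N_\sigma N'_\tau}\le\prod_{k\in\sigma}e_k\prod_{k\in\tau}e'_k.\tag{4}$$

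**Proof of Theorem 2.1.** Set $Y_{-1,m}=Y_{n,T+2}=0$ and
$$\Delta_{n,m}=Y_{n,m}-Y_{n-1,m}-Y_{n,m+1}+Y_{n-1,m+1}.$$
Then $\Delta_{0,T+1}=1$ and $\hat Z_t/Z=Y_{t,t+1}=\sum_{n\le t<m}\Delta_{n,m}$. Therefore
$$\hat Z(u)/Z=\sum_{0\le n<m\le T+1}(u_n-u_m)\Delta_{n,m}.$$
For $n\ge1$, $\Delta_{n,m}$ has mean zero given the whole backward filter and the forward filter up to time $n-1$. The mirror statement holds for $m\le T$. So $\hat Z(u)$ is unbiased, the $\Delta_{n,m}$ are orthogonal, and
$$\operatorname{Var}(\hat Z(u)/Z)=\sum_{(n,m)\ne(0,T+1)}(u_n-u_m)^2\,\mathbb E\Delta_{n,m}^2.\tag{5}$$

Given $\hat\alpha_{n-1}$, $\Delta_{n,T+1}$ is a centred average of $N_n$ independent terms. Thus $N_n\mathbb E\Delta_{n,T+1}^2$ equals $\mathbb EY_{n,T+1}^2$ computed with $N_n=1$, minus $\mathbb EY_{n-1,T+1}^2$. This difference is $a_n^*+O(1/N)$, and the subtracted term is at least 1. The same holds backwards.

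Now let $1\le n<m\le T$. Given $\hat\alpha_{n-1}$ and $\hat\beta_{m+1}$, $\Delta_{n,m}$ is the doubly centred part of a two-sample average. Its $N_nN'_m$ summands are orthogonal, and centring does not increase their second moments. So $N_nN'_m\mathbb E\Delta_{n,m}^2$ is at most $\mathbb EY_{n,m}^2$ computed with $N_n=N'_m=1$. Altogether,
$$\mathbb E\Delta_{n,T+1}^2\le w_{n,T+1}-\frac1{N_n},\qquad\mathbb E\Delta_{0,m}^2\le w_{0,m}-\frac1{N'_m},\qquad\mathbb E\Delta_{n,m}^2\le w_{n,m}.\tag{6}$$
The last bound is $O(N^{-2})$, so (5) gives the first variance formula.

The claims about the guided estimate follow from Lemma A.1 below. Indeed, with equal particle numbers, $Nw_{n,T+1}=1+a_n^*+O(1/N)$ and $Nw_{0,n}=1+b_n^*+O(1/N)$. ∎

**Lemma A.1.** *The estimate $\tilde Z_t$ is unbiased. Under (A1),*
$$\operatorname{Var}(\tilde Z_t/Z)\le\sum_{m=t+1}^Tw_{0,m}+\sum_{n=1}^t\Big(J_n-\frac1{N_n+N''_n}\Big),$$
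*where*
$$J_n=\min\Big\{\sum_{m=t+1}^{T+1}w_{n,m},\ \ \sum_{m=n+1}^Tw_{n,m}+\frac{N'_n}{N''_n}\sum_{k=0}^{n-1}w_{k,n}\Big\}.$$

*Proof.* Let $\mathcal G$ be generated by the backward filter. Let $h_n$ be the density of $\tilde\alpha_{n-1}Q_n$, and put $\bar\rho_n=N_n\rho_n+N''_n\rho'_n$. Given $\mathcal G$ and $\tilde\alpha_{n-1}$, the mean of $\tilde\alpha_n$ is $\tilde\alpha_{n-1}Q_n$. The mean of $\tilde\alpha_n^{\otimes2}$ is at most $(\tilde\alpha_{n-1}Q_n)^{\otimes2}$ plus the diagonal measure with density $h_n^2/\bar\rho_n$.

By Cauchy–Schwarz, $h_n^2/\rho_n$ is at most the density of $\tilde\alpha_{n-1}^{\otimes2}\mathcal C_n$. Induction on $n$ gives the inequalities between measures
$$\mathbb E[\tilde\alpha_n^{\otimes2}|\mathcal G]\le\sum_{\sigma\subseteq\{1,\dots,n\}}\frac{\Gamma_n^\sigma}{N_\sigma},\qquad\mathbb E\Big[\frac{h_n^2}{N_n\rho_n}\,\Big|\,\mathcal G\Big]dx\le\sum_{\max\sigma=n}\frac{\Gamma_n^\sigma}{N_\sigma},\tag{7}$$
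the second on the diagonal. The right-hand sides do not depend on the backward filter.

Put $\psi_n(x)=\hat\beta_{t+1}(Q_{n,t+1}(x,\cdot))$. Given $\mathcal G$, the sequence $\tilde\alpha_n(\psi_n)$, $0\le n\le t$, is a martingale from $ZY_{0,t+1}$ to $\tilde Z_t$. This proves unbiasedness. By (6), $\operatorname{Var}Y_{0,t+1}\le\sum_{m=t+1}^Tw_{0,m}$. The $n$th increment has second moment
$$\mathbb E\int\frac{h_n^2\psi_n^2}{\bar\rho_n}\,dx-\frac{\mathbb E[\tilde\alpha_{n-1}(\psi_{n-1})^2]}{N_n+N''_n},$$
and the last numerator is at least $Z^2$. It remains to bound the first term by $Z^2J_n$.

For the first entry of the minimum, use $\bar\rho_n\ge N_n\rho_n$, then (7), then the expansion of $\mathbb E\hat\beta_{t+1}^{\otimes2}$.

For the second entry, put $\phi_n(x)=\hat\beta_{n+1}(f_{n+1}(\cdot|x))$. By Cauchy–Schwarz,
$$\frac{h_n^2\psi_n^2}{\bar\rho_n}\le\frac{h_n^2(\psi_n-\phi_n)^2}{N_n\rho_n}+\frac{h_n^2\phi_n^2}{N''_n\rho'_n}.\tag{8}$$
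Since $\psi_n(x)=\mathbb E[\phi_n(x)|\hat\beta_{t+1}]$,
$$\mathbb E[(\psi_n(x)-\phi_n(x))^2]\le\operatorname{Var}\phi_n(x)\le\sum_{\tau\ne\emptyset}\Gamma'^{\,\tau}_{n+1}\big(f_{n+1}(\cdot|x)^{\otimes2}\big)/N'_\tau .$$
By (7), the first term on the right of (8) therefore contributes at most $Z^2\sum_{m=n+1}^Tw_{n,m}$.

The second term equals $\tilde\alpha_{n-1}(f_n(x|\cdot))^2\,(g_n\phi_n)^2/(N''_n\rho'_n)$. By Cauchy–Schwarz, $(g_n\phi_n)^2/\rho'_n$ is at most the density of $\hat\beta_{n+1}^{\otimes2}\mathcal C'_n$. Apply the first part of (7) given $\mathcal G$, and then average over $\mathcal G$. The contribution is at most $Z^2(N'_n/N''_n)\sum_{k<n}w_{k,n}$. ∎

**Proof of the upper bounds in Theorems 2.2 and 2.3.** Fix $0\le s\le t\le T$. In this proof, sums over times are restricted to $\{1,\dots,T\}$. Put
$$\Lambda=\exp\Big(\sum_{n\le t}e_n+\sum_{n>s}e'_n\Big).$$
In Lemma A.1, use the first entry of $J_n$ for $n\le s$ and either entry for $s<n\le t$. By (4), the relative variance of $\tilde Z_t$ is at most
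$$\Lambda\Big\{\sum_{n\le s}e_n+\sum_{s<n\le t}e_n\wedge e''_n+\sum_{n>t}e'_n+\sum_{n<m,\ n\le t,\ m>s}e_ne'_m\Big\}-\sum_{n\le t}\frac1{N_n+N''_n}.\tag{9}$$

For the signed estimate, take $u_n=1$ for $n\le s$, $u_n=0$ for $n>t$, and $u_n=\mathbf 1\{e_n\le e'_n\}$ in between. If $n<m$ and $u_n\ne u_m$, then $n\le t$ and $m>s$. By (4)–(6), $\hat Z(u)$ therefore also satisfies (9), with $N''_n$ read as $N'_n$.

*Theorem 2.2.* Take $s=0$ and $t=T$. Put $c_n=a_n\wedge b_n$, $\ell=\lceil M^{2/3}\rceil$ and $M_n=\lfloor(M-3T\ell)\sqrt{c_n}/H\rfloor$. Where $a_n\le b_n$, set $N_n=M_n$. Elsewhere set $N'_n=M_n$ for the signed estimate, or $N''_n=M_n$ for the guided one. Set all other particle numbers to $\ell$. The budget is respected, and (9) is at most
$$(1+o(1))\sum_n\frac{1+c_n}{M_n}+O(M^{-4/3})-\sum_n\frac1{M_n+\ell}=\frac{H^2+o(1)}M,$$
uniformly over $\mathcal M(a,b)$.

*Theorem 2.3.* Call regime $i$ *forward-blocked* if $A_i>M/r^2$, and *backward-blocked* if $B_i>M/r^2$. Note that $\bar A_i\bar B_j\le\Psi$ for all $i\le j$. If some forward-blocked $i$ and backward-blocked $j$ satisfy $i\le j$, then $\Psi\ge r^{-4}$. In that case the output 0 has risk $1\le r^4\Psi$.

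Otherwise, let $j_*$ be the last backward-blocked regime and $i_*$ the first forward-blocked one, with $j_*=0$ or $i_*=r+1$ if there is none. Then $j_*<i_*$. Let $s$ be the last time of regime $j_*$ and $t$ the last time of regime $i_*-1$, where regime 0 ends at time 0.

On $I_i$, take all particle numbers equal to $\lfloor M/(3r|I_i|)\rfloor$. No regime is blocked in both directions, so $M\ge56r^2|I_i|^2$ and these numbers are at least $M/(6r|I_i|)$. Hence
$$\sum_{n\in I_i}e_n\le12r\bar A_i\le12/r\quad(i<i_*),\qquad\sum_{n\in I_i}e'_n\le12r\bar B_i\le12/r\quad(i>j_*).$$
Thus $\Lambda\le e^{24}$, and the braces in (9) are at most
$$12r\Big(\sum_{i\le j_*}\bar A_i+\sum_{j_*<i<i_*}\bar A_i\wedge\bar B_i+\sum_{i\ge i_*}\bar B_i\Big)+144r^2\sum_{i\le j}\bar A_i\bar B_j.$$
For $i\le j_*$ we have $\bar A_i\le r^2\bar A_i\bar B_{j_*}\le r^2\Psi$. Similarly $\bar B_i\le r^2\Psi$ for $i\ge i_*$. The display is therefore at most $156r^4\Psi$. ∎

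## B Proof of the Lower Bounds

All our examples have state spaces $V_n\times[0,1)$, with $V_n$ finite. The densities $f_n,q_n,q'_n,\xi_n$ depend only on first coordinates. For $z\in V_n$, the function $g_n(z,\cdot)$ is a known constant, equal to 1 unless stated otherwise, times the indicator of a set of measure $\theta_n(z)$. Both $Z$ and the laws of the $\hat Z_t$ depend on these sets only through $\theta$.

A *coin algorithm* makes $M$ adaptive choices of $(n,z)$, and each time sees an independent Bernoulli$(\theta_n(z))$ variable. By Lemma B.1 below, it suffices to bound the risk of coin algorithms.

We use Le Cam's two-point method in the following form. Suppose two models with the same known parts have likelihoods in the ratio $1+\omega$, with $0<\omega\le1$. Suppose also that the Kullback–Leibler divergence between the two laws of the transcript is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of the models, the output then falls on the wrong side of the midpoint with probability at least $1/4$, and its relative error there is at least $\omega/4$. So
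$$\text{the larger of the two risks is at least }\omega^2/64.\tag{10}$$

**Proof of the lower bounds in Theorem 2.2.** Let $c_n=a_n\wedge b_n$ and $V_n=\{0,1\}$. Take $\xi_n=1/2$, $\theta_n(0)=0$, $\theta_n(1)=\theta_n$ and
$$f_n(1|\cdot)=1,\qquad q_n(1|\cdot)=\frac{1+c_n}{1+a_n},\qquad q'_n(1|\cdot)=\frac{1+c_n}{1+b_n}.$$
Then $Z=\prod_n\theta_n$, and $\hat Z_t/Z$ is a product of independent binomial variables divided by their means. Their success probabilities are $\theta_nq_n(1|\cdot)$ for $n\le t$ and $\theta_nq'_n(1|\cdot)$ for $n>t$. So (A1) holds if $\theta_n\ge\theta_n^*:=1/(1+c_n)$ for all $n$, with equality at $\theta^*$. At $\theta^*$, Cauchy–Schwarz gives
$$\operatorname{Var}(\hat Z_t/Z)\ge\sum_{n\le t}\frac{a_n}{N_n}+\sum_{n>t}\frac{b_n}{N'_n}\ge\frac{S^2}M.$$

For general algorithms we use the van Trees argument [7]. Give the $\theta_n$ independent smooth priors on $[\theta_n^*,\theta_n^*+\eta]\subset(0,1)$, vanishing at the endpoints and with Fisher information $\iota<\infty$. Let $m_n$ be the number of tosses of coin $(n,1)$. Let $U_n$ be the derivative in $\theta_n$ of the joint log-density of $\theta$ and the transcript.

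Each $U_n$ is a prior score plus a sum of martingale differences, and each toss enters at most one of these sums. Hence the $U_n$ are orthogonal, and
$$\mathbb EU_n^2=\iota+\mathbb E\Big[\frac{m_n}{\theta_n(1-\theta_n)}\Big].$$
Integration by parts gives $\mathbb E[(\check Z-Z)U_n]=\mathbb E[Z/\theta_n]$. By Bessel's inequality,
$$\mathbb E[(\check Z-Z)^2]\ge\sum_n\frac{\mathbb E[Z/\theta_n]^2}{\mathbb EU_n^2}.$$
Since $(1-\theta^*_n)/\theta_n^*=c_n$, it follows that
$$\mathbb E[(\check Z/Z-1)^2]\ge\gamma(\eta)\sum_n\frac{c_n}{\mathbb Em_n+\iota}\ge\frac{\gamma(\eta)H^2}{M+T\iota}.$$
Here $\gamma(\eta)$ depends neither on $M$ nor on the algorithm, and tends to 1 as $\eta\to0$. Let $M\to\infty$ and then $\eta\to0$. ∎

**Proof of the lower bounds in Theorem 2.3.**

*The first term of $\Psi$.* In the preceding example, compare $\theta^*$ with $\theta_n=\theta_n^*(1+\eta\sqrt{c_n}/H)$, where now $\eta=(1\wedge H/\sqrt M)/2$. The ratio of the likelihoods lies in $[1+\eta,2]$. Each toss has $\chi^2$ divergence at most $\eta^2/H^2$, so the transcript has Kullback–Leibler divergence at most $1/4$. By (10),
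$$R(M)\ge(1\wedge H^2/M)/256\ge\max_i(\bar A_i\wedge\bar B_i)/256.$$

*The second term of $\Psi$.* We hide one path in a pair of trees joined at their leaves. The path is favoured enough for (A1) to hold, but too little to be located with $M$ evaluations.

Fix $i<j$. Write $a$ for the value of $a_n$ on $I_i$, and $b$ for the value of $b_n$ on $I_j$. Before $I_i$ and after $I_j$ use one-point sets $V_n$ with $g_n=1$. These steps are exact for any particle number, so we may assume that $I_i$ starts at 1 and $I_j$ ends at $T$.

Let $K$ be the power of 4 with $72M\le K<288M$. Let $L$ and $L'$ be the largest powers of 2 not exceeding $|I_i|\wedge\sqrt K$ and $|I_j|\wedge\sqrt K$ respectively. Put $d_n=L+1-n$ for $n\le L$, and $d_n=n-T+L'$ for $n>T-L'$. At these times set
$$K_n=K\,4^{-\lceil\log_2d_n\rceil},\qquad\lambda_n=(1-1/d_n)^3,$$
so that $K/(4d_n^2)\le K_n\le K/d_n^2$. At the remaining times set $K_n=K$ and $\lambda_n=1$. Write $D=K_1=K/L^2$ and $D'=K_T=K/L'^2$, and put
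$$p=1\wedge\frac a{128D},\qquad p'=1\wedge\frac b{128D'},\qquad\omega=\sqrt{pp'/2}.$$

The set $V_n$ consists of a state $\circ$ and the $K_n$ blocks of the partition of $\{1,\dots,K\}$ into equal intervals. The kernels $f_n=q_n$ and $q'_n$ send $\circ$ to $\circ$. They send a block to a block at the adjacent time, chosen uniformly among those that intersect it; there are one or four. The initial laws $f_1=q_1$ and $q'_T$ give mass $1/2$ to $\circ$ and spread the rest uniformly over the blocks.

In all models $\theta_n(\circ)=1$. In model 0, every block has $\theta_n=\lambda_n/2$. Model $k\in\{1,\dots,K\}$ differs only in that the block containing $k$, called *planted*, has $\theta_n=1/2$ at every time. Since $\lambda_L=0$, the only paths of positive weight are the constant path at $\circ$ and, in model $k$, the planted path.

Choose the known constants $g_n(\circ,\cdot)>0$ successively so that, in model $k$,
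$$\frac{\alpha_n(\text{planted})}{\alpha_n(\circ)}=\begin{cases}1/(8D),&n<L,\\ p,&L\le n<T,\\ \omega,&n=T.\end{cases}\tag{11}$$
Then choose $\xi_n$, with a common value on all blocks, so that the corresponding ratio for $\xi_n\beta_n$ is $1/(8D')$ for $n>T+1-L'$ and $p'$ otherwise. By symmetry these choices do not depend on $k$, and we use them in model 0 too. The likelihoods of models $k$ and 0 are in the ratio $1+\omega$. By Lemma B.2 below, all these models lie in $\mathcal M(a,b)$.

Let $\mathbb P_k$ be the law of the transcript of a coin algorithm in model $k$. The divergence of Bernoulli$(\lambda_n/2)$ from Bernoulli$(1/2)$ is at most $(1-\lambda_n)^2$. This is at most $9/d_n^2$ where $d_n$ is defined, and zero elsewhere. A given block at time $n$ is planted for a fraction $1/K_n$ of the values of $k$. By the chain rule,
$$\frac1K\sum_{k=1}^K\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\le M\max_n\frac{(1-\lambda_n)^2}{K_n}\le\frac{36M}K\le\frac12 .$$
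So (10) applies for some $k$, and $R(M)\ge pp'/128$.

If $|I_i|\le\sqrt K$, then $L>|I_i|/2$ and $a/D\ge A_i/(1152M)$. Otherwise $D=1$ and $p\ge56/128$. In both cases $p$ is at least an absolute constant times $\bar A_i$. The same holds for $p'$ and $\bar B_j$. This proves $R(M)\ge c\Psi(M)$.

*Inequality (1).* Let $\mu=\max_{i\le j}(A_i\wedge B_j)$, so that $\Psi(M)\ge(1\wedge\mu/M)^2$. Place the meeting point just before the first regime with $A_i>\mu$, or at $T$ if there is none. Every regime after this point has $B_j\le\mu$. Hence $S\le r\sqrt\mu$, and (1) follows. ∎

**Lemma B.1.** *Consider a family of the above models in $\mathcal M(a,b)$ that differ only in $\theta$, with $Z$ bounded above and away from zero. Then $R(M)$ is at least the minimax risk of coin algorithms over the family.*

*Proof.* Take any algorithm with budget $M$, and project its output onto a compact interval containing all values of $Z$. This makes the loss bounded and does not increase it.

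Cut $[0,1)$ into $\ell$ equal cells. For each $(n,z)$ independently, let the support of $g_n(z,\cdot)$ be the preimage of $[0,\theta_n(z))$ under a uniformly random permutation of the cells. A coin algorithm imitates the given algorithm by tossing coin $(n,z)$ at the first visit to a cell and using the result on that whole cell.

In the true experiment, a newly visited cell is mapped to a uniformly chosen unused cell. That cell lies wholly inside $[0,\theta_n(z))$ with probability $\theta_n(z)+O(M/\ell)$, and wholly outside with probability $1-\theta_n(z)+O(M/\ell)$. The two transcripts can thus be coupled to agree with probability $1-O(M^2/\ell)$, uniformly in $\theta$. Let $\ell\to\infty$. ∎

**Lemma B.2.** *If $a_n,b_n\ge56$ for all $n$, then models $0,1,\dots,K$ satisfy (A1).*

*Proof.* Consider model $k\ge1$. We first bound the $\alpha_n$-masses of the blocks for $n\le L$, in units of $\alpha_n(\text{planted})$. A block whose ancestral line first differs from the planted line at time $m\le n$ has mass
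$$\prod_{l=m}^n\lambda_l=\Big(\frac{d_n-1}{d_m}\Big)^3\le\Big(\frac{d_n}{d_m}\Big)^3.$$

For $m\ge2$, such blocks exist only if $d_m$ is a power of 2. There are then $3K_n/K_m\le3(d_m/d_n)^2$ of them. Their total mass is at most the sum of $3d_n/d_m$ over the powers of two $d_m\ge d_n$, which is at most 6. For $m=1$, the total mass is at most $K_n(d_n/L)^3\le D$. From time $L$ onwards, only the planted block has positive mass.

Together with (11) and $7+D\le8D$, this gives three facts for $n<T$.

(a) The state $\circ$ carries at least half of $\alpha_n$.

(b) The planted block carries a share of $\alpha_n$ of at least $1/(16D)$ if $n<L$, and at least $p/2$ otherwise.

(c) Under exact propagation from a planted block at any time up to $n$, the planted block at time $n$ carries a share of at least $1/7$.

The mirror statements hold for $\xi_n\beta_n$, with $L',D',p'$. Indeed, $\xi_n$ is constant on blocks, and for $n>T-L'$ the $\beta_n$-mass of a block is the product of the $\theta_l$ along its unique line to time $T$.

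We now verify (3) for $\sigma\cup\tau\ne\emptyset$. In the ideal filters, let $E_\circ$ be the event that all the single particles are at $\circ$. Let $E_*$ be the event that they all lie in planted blocks and have positive weight. These events are disjoint.

The estimate is the sum of the contributions of the two paths of positive weight. Each contribution is unbiased for the weight of its path, is constant on its event, and is zero off it. The two paths have posterior probabilities at most 1 and at most $\omega$. Hence
$$v(\sigma,\tau)\le\frac1{\mathbb P(E_\circ)}+\frac{\omega^2}{\mathbb P(E_*)}.$$

By (a) and the choice of initial laws, the first particle of each filter is at $\circ$ with probability at least $1/2$, and later ones then stay there. So $\mathbb P(E_\circ)\ge1/4$.

A particle with a planted parent moves to the planted block with probability at least $1/4$. It then has positive weight with probability $1/2$. By (c), each forward particle after the first succeeds with conditional probability at least $1/56\ge1/a_n$. By (b), or directly if $n=1$, a first particle at time $n\le L$ succeeds with probability at least $1/(128D)\ge p/a_n$. A first particle at time $n>L$ succeeds with probability at least $p/16\ge p/a_n$.

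The same bounds hold backwards. With $\Pi=\prod_{n\in\sigma}a_n\prod_{n\in\tau}b_n\ge56$, we obtain $\mathbb P(E_*)\ge pp'/\Pi$. Therefore
$$v(\sigma,\tau)\le4+\Pi/2\le\Pi,$$
which implies (3). In model 0 the block masses are smaller and there is no planted contribution, so $v(\sigma,\tau)\le4$. ∎

## References

[1] Briers, M., Doucet, A. & Maskell, S. (2010). Smoothing algorithms for state-space models. *Ann. Inst. Statist. Math.* 62, 61–89.

[2] Briers, M., Doucet, A. & Singh, S. S. (2005). Sequential auxiliary particle belief propagation. *Proc. Int. Conf. Information Fusion*. (With [6], the source of the pair sampling in Remark 2.2.)

[3] Cappé, O., Moulines, E. & Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

[4] Cérou, F., Del Moral, P. & Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 629–649.

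[5] Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

[6] Fearnhead, P., Wyncoll, D. & Tawn, J. (2010). A sequential smoothing algorithm with linear computational cost. *Biometrika* 97, 447–464.

[7] Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

[8] Guo, H., Liu, H., Yang, X., Yin, Y. & Zhang, Y. (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

[9] Guarniero, P., Johansen, A. M. & Lee, A. (2017). The iterated auxiliary particle filter. *J. Amer. Statist. Assoc.* 112, 1636–1647.

[10] Klaas, M., de Freitas, N. & Doucet, A. (2005). Toward practical $N^2$ Monte Carlo: the marginal particle filter. *Proc. UAI*.

[11] Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. *Proc. COLT*.

[12] Kondapaneni, I., Vévoda, P., Grittmann, P., Skřivan, T., Slusallek, P. & Křivánek, J. (2019). Optimal multiple importance sampling. *ACM Trans. Graph.* 38(4).

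[13] Lai, J., Domke, J. & Sheldon, D. (2021). Variational marginal particle filters. arXiv:2109.15134.

[14] Lee, A. & Whiteley, N. (2018). Variance estimation in the particle filter. *Biometrika* 105, 609–625.

[15] Lin, M., Chen, R. & Mykland, P. (2010). On generating Monte Carlo samples of continuous diffusion bridges. *J. Amer. Statist. Assoc.* 105, 820–838.

[16] Nguyen, T. N. M., Le Corff, S. & Moulines, E. (2016). On the two-filter approximations of marginal smoothing distributions in general state space models. arXiv:1605.08534.

[17] Persing, A. & Jasra, A. (2012). Marginal likelihood computation for hidden Markov models via generalized two-filter smoothing. arXiv:1209.0185.

[18] Veach, E. & Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. *Proc. SIGGRAPH*, 419–428.
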